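# Non-clairvoyant Scheduling with Partial Predictions and Bounded Preemption

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-clairvoyant scheduling with partial predictions, the sizes of $B$ random jobs out of $n$ are predicted. Existing algorithms handle the other jobs by round-robin, which preempts infinitely often. We ask what can be achieved when the number of preemptions must be bounded independently of the job sizes. For perfect predictions and $B=\lceil wn\rceil$, we prove that the optimal competitive ratio is exactly
$$\max\Big\{\,w+\ln\tfrac1w\;,\;\;2-w-(3-2\sqrt2)\,w(1-w)\Big\}.$$
The restriction therefore costs nothing above $w\approx0.2135$. Without predictions, the optimal ratio is exactly the harmonic number $H_n$. We then give a robust and smooth algorithm for imperfect predictions. Finally, for sizes in $[1,P]$ and $B=o(n)$, we show that $O((\log P)^\beta)$ preemptions, with $0<\beta<1$, allow an asymptotic ratio of exactly $\lceil1/\beta\rceil$.

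## 1 Introduction

Minimizing the sum of completion times on one machine is among the oldest problems in scheduling. If the job sizes are known, running the shortest job first is optimal (Smith, 1956), and no job is ever interrupted. If a size is revealed only when the job ends, the algorithm is *non-clairvoyant*. The best competitive ratio is then 2, and round-robin attains it (Motwani et al., 1994).

Learning-augmented algorithms lie between these two settings (Lykouris & Vassilvitskii, 2018; Purohit et al., 2018). They receive predicted sizes and are judged on three criteria: their ratio under correct predictions (consistency), their ratio under arbitrary ones (robustness), and how it varies with the error (smoothness).

Since predictions are rarely available for every job, Benomar & Perchet (2024) studied the case where they cover only a uniformly random set of $B$ jobs. With perfect predictions, their algorithms are $(2-B/n)$-competitive. In particular, $o(n)$ predictions do not improve on round-robin, and this is unavoidable.

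These algorithms share the machine continuously among the unpredicted jobs. Replacing this sharing by finitely many time slices requires knowing how long a slice should be, and a non-clairvoyant algorithm has no unit of time. The $B$ known sizes can supply one, because they are a random sample of the instance. This leads to our question: *to what extent can the known sizes of some jobs replace the preemption of the others?*

### 1.1 Contributions

We say that an algorithm has *bounded preemption* if its expected number of preemptions is bounded by some function of $n$, however large. Write $H_k=\sum_{i=1}^k1/i$, $\alpha=3-2\sqrt2$, and
$$\rho_{n,B}=\frac Bn+H_n-H_B,\qquad C_{n,B}=2-\frac Bn-\alpha\,\frac{B(n-B)}{n(n-1)}.$$

We begin with perfect predictions. Every randomized algorithm with bounded preemption has ratio at least $\rho_{n,B}$ (Corollary 2.2). We give one with ratio at most $\max(\rho_{n,B},C_{n,B})$ for all $n$ and $B$ (Theorem 4.1). At an additive loss of $4\varepsilon$, it needs only $(1+1/\varepsilon)(n-B)$ preemptions in expectation.

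Together with a lower bound of Benomar & Perchet (2024), this determines the optimal competitive ratio for every fraction $w$ of known jobs (Corollary 4.2 and Table 1). It also shows that a sublinear number of predictions is valuable: $\sqrt n$ of them asymptotically halve the ratio, and $n/\log n$ reduce it to $O(\log\log n)$. For $B=0$, the optimal ratio is $H_n$, and it is reached with fewer than $n$ expected preemptions (Theorem 3.2).

| $w$ | 0.01 | 0.1 | 0.2 | 0.3 | 0.5 | 0.9 |
|---|---|---|---|---|---|---|
| Upper bound of Benomar & Perchet, unlimited preemption | 1.990 | 1.900 | 1.800 | 1.700 | 1.500 | 1.100 |
| Their lower bound | 1.988 | 1.885 | 1.773 | 1.664 | 1.457 | 1.085 |
| **Optimal ratio with bounded preemption** | 4.615 | 2.403 | 1.809 | 1.664 | 1.457 | 1.085 |

*Table 1: Competitive ratios when a fraction $w$ of the sizes is known.*

For imperfect predictions, we obtain the optimal robustness $H_n$, a consistency within an additive 2 of optimal, and a logarithmic dependence on the number of bad predictions (Theorem 4.3).

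Lastly, we let the number of preemptions grow with the range $[1,P]$ of the sizes. When $B=o(n)$, the optimal ratio with $O((\log P)^\beta)$ preemptions tends to $\lceil1/\beta\rceil$ (Corollary 5.2). Thus $\sqrt{\log P}$ is the growth rate needed to approach the ratio of round-robin, whereas previous algorithms use $\log P$.

### 1.2 Related work

Motwani et al. (1994) initiated the study of preemption counts in non-clairvoyant scheduling. For sizes at least 1, geometrically growing time slices give ratio $2+\varepsilon$ with $O_\varepsilon(\log x)$ preemptions of a job of size $x$. A deterministic algorithm using $o(\log x)$ preemptions has ratio $\Omega(n)$; see also Blue et al. (2026, Theorem A.1). Our results show that this barrier does not hold for randomized algorithms, and identify the one that does.

The closest learning-augmented work is that of Blue et al. (2026). They assume a prediction for every job and obtain ratio $2+\varepsilon$ on one machine. Their number of preemptions is logarithmic in the prediction errors, with an additional term proportional to $\log P$ when some jobs are overestimated. In our setting, $n-B$ jobs have no prediction at all.

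Other treatments of the cost of preemption include limited reallocation of processors (Edmonds et al., 2003) and loss of progress upon interruption (Jäger et al., 2022; 2026). Scheduling with $B$ known sizes was introduced by Benomar & Perchet (2023). Recent consistency-robustness tradeoffs for scheduling with predictions (Benomar & Perchet, 2026; Li et al., 2026) concern the model with free preemption.

Several of our ingredients are borrowed. Alternating between known and unknown jobs at breakpoints comes from the Switch algorithm of Benomar & Perchet (2024). Section 3 uses random pivots as in Hoare (1961), and the theory of records (Rényi, 1962). Hiding numerical information in nested ranges is familiar from ordinal online problems (Moran et al., 1985; Gravin et al., 2023). The search tree of Section 5 is that of the folklore egg-dropping puzzle.

### 1.3 Problem and notations

There are $n\ge2$ jobs with positive sizes, all available at time 0. Predictions $y_1,\dots,y_n>0$ are fixed with the instance. The algorithm sees $(y_i)_{i\in I}$, where $I$ is a uniformly random set of $B$ jobs. Except in Section 4.2, the predictions are exact, and we call the jobs of $I$ *known*.

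An algorithm proceeds by *runs*. It selects an unfinished job $i$ and a *cap* $c\in(0,\infty]$, and processes $i$ until it has received $\min(c,x_i)$ units in total. The run is a *preemption* if $c<x_i$, and runs of length zero are skipped. This describes every algorithm with finitely many preemptions, since nothing is learned during a run except that the job has not ended.

Let $\mathsf A(x)$ be the sum of completion times of algorithm $\mathsf A$. As in Benomar & Perchet (2024), we set
$$\mathsf R_{n,B}(\mathsf A)=\sup_{x\in(0,\infty)^n}\frac{\mathbb E[\mathsf A(x)]}{\mathsf{OPT}(x)},\qquad \mathsf{CR}_B(\mathsf A)=\sup_{n\ge2}\mathsf R_{n,B_n}(\mathsf A),$$
the latter for a sequence $B=(B_n)$. We write $\mathsf R^P_{n,B}$ when the supremum is restricted to $[1,P]^n$ and $P$ is given to the algorithm.

In the analysis of algorithms, jobs are indexed so that $x_1\ge\dots\ge x_n$. Let $m(t)=\#\{i:x_i>t\}$. A job *crosses* $t$ in the run during which its received processing first exceeds $t$. An ordered pair $(i,j)$ of distinct jobs is *charged at $t$* if $i$ crosses $t$ while $j$ is unfinished. The delay that $i$ causes to $j$ is the measure of the set of such $t$. Hence, if $W(t)$ is the number of pairs charged at $t$,
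$$\mathsf A(x)=\int_0^\infty\big(m(t)+W(t)\big)\,dt,\qquad \mathsf{OPT}(x)=\sum_{i=1}^n i\,x_i=\int_0^\infty\binom{m(t)+1}2dt.\tag{1}$$

Finally, $a_j=\binom{n-B}j/\binom nj$ is the probability that $j$ given jobs are all outside $I$, and $a_j=0$ for $j>n$. We will use the identities (Appendix A.1)
$$\sum_{j\ge1}\frac{a_j}j=H_n-H_B,\qquad\sum_{j\ge1}a_j=\frac{n-B}{B+1}.\tag{2}$$

## 2 Lower Bounds

Our hard instances contain one job that is much larger than all the others. The ratio of an algorithm is then at least, up to a vanishing error, the number of jobs still present when that job ends. We first state a generic bound and then specialize it in two ways.

**Theorem 2.1.** *Fix $n$, $B$, $s\ge1$ and integers $1=j_0<j_1<\dots<j_s\le n$. Let $\mathsf A$ be a randomized algorithm whose expected number of preemptions on every instance in $[1,P]^n$ is at most $K(P)=o((\log P)^{1/s})$. Then*
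$$\liminf_{P\to\infty}\mathsf R^P_{n,B}(\mathsf A)\ \ge\ 1+\sum_{l=1}^s\Big(1-\frac{j_{l-1}}{j_l}\Big)a_{j_l}.$$

In the construction, the $j_l$ largest sizes lie in a narrow window on the logarithmic scale, at a location that the smaller sizes do not reveal. If none of these jobs is known, an algorithm with few preemptions is unlikely to place a cap inside the window. Its first cap that is large enough to complete one of them is then large enough to complete any of them. With probability $1/j_l$, that cap is given to the largest job.

Taking $s=n-1$ and $j_l=l+1$, and using (2), gives the following.

**Corollary 2.2.** *Every algorithm with bounded preemption satisfies*
$$\mathsf R_{n,B}(\mathsf A)\ \ge\ 1+\sum_{j\ge2}\frac{a_j}j=\rho_{n,B}.$$

Taking instead $j_l=k^l$, and using $a_j\ge1-jB/n$, gives a bound for larger preemption budgets.

**Corollary 2.3.** *If $\mathsf A$ makes $o((\log P)^{1/s})$ preemptions in expectation, then for every integer $k\ge2$ with $k^s\le n$,*
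$$\liminf_{P\to\infty}\mathsf R^P_{n,B}(\mathsf A)\ge1+s\Big(1-\frac1k\Big)\Big(1-\frac{k^sB}n\Big).$$
*For the best choice of $k$, this tends to $s+1$ as $n/(B+1)\to\infty$.*

## 3 Arbitrary Breakpoints

Before using the known sizes, we study an algorithm that finds its own time scale. A randomly chosen job goes first, and the processing it receives becomes the cap for all the others. The algorithm also accepts a finite set $Z\subset(0,\infty)$ of suggested caps, about which we assume nothing.

> **Algorithm 1: $\mathsf{Leader}(Z)$**
>
> Draw a uniformly random order $\pi$ of the jobs and set $h=0$. While some job is unfinished, perform the following *round*.
> 1. The *leader* is the first unfinished job in $\pi$. Run it with cap $\min\{z\in Z\cup\{\infty\}:z>h\}$.
> 2. Set $h$ to the total processing that the leader has received.
> 3. Run the other unfinished jobs with cap $h$, in the order $\pi$.

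**Lemma 3.1.** *Let $t>0$ and $m=m(t)\ge1$. Let $N=m(z)$, where $z$ is the largest element of $Z\cup\{0\}$ not exceeding $t$. Under $\mathsf{Leader}(Z)$, the expected number of pairs $(i,j)$ charged at $t$ with $j>m$ is at most $\binom{m+1}2(H_N-H_m)$. Consequently,*
$$\mathbb E[m+W(t)]\le m^2+\binom{m+1}2(H_N-H_m).$$

**Theorem 3.2.** *For every $Z$, the ratio of $\mathsf{Leader}(Z)$ is at most $H_n$. For $Z=\emptyset$, it makes at most $n-H_n$ preemptions in expectation.*

Since $\rho_{n,0}=H_n$, this settles the case $B=0$. Fewer than one preemption per job on average achieves the ratio $H_n$, and no budget depending only on $n$ achieves a smaller one.

## 4 Predictions of the Job Sizes

### 4.1 Perfect Predictions

Let $z_1\ge\dots\ge z_B$ be the known sizes, and call the job of size $z_i$ the *$i$-th known job*. We use these sizes as successive caps for the unknown jobs. Only the jobs that survive the cap $z_1$ are left to $\mathsf{Leader}$.

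It remains to decide when to run the known jobs. Switch runs the $i$-th known job once the unknown jobs have reached $z_i$. We run it once they have reached $z_{f(i)}$, where
$$f(i)=\max\big\{i,\ \lfloor\sqrt2\,(i-1)\rfloor\big\}.$$
The factor $\sqrt2$ is suggested by the heavy-tailed lower bound of Benomar & Perchet (2024), with the best response to their instance expressed in terms of ranks.

To save preemptions, we may keep only some of the caps. For $\varepsilon\ge0$, let $Q=\{l_1,l_2,\dots\}$, where $l_1=1$ and $l_{r+1}=l_r+1+\lfloor\varepsilon l_r\rfloor$. Let $f_\varepsilon(i)$ be the smallest element of $Q$ that is at least $f(i)$. For $\varepsilon=0$, all caps are kept and $f_0=f$.

> **Algorithm 2: $\mathsf{Sweep}_\varepsilon$**
>
> Draw a uniformly random order $\pi$ of the unknown jobs.
> 1. Complete, shortest first, the known jobs with $f_\varepsilon(i)>B$.
> 2. For each $l\in Q\cap[B]$, in decreasing order:
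>    - (*sweep $l$*) run the unfinished unknown jobs with cap $z_l$, in the order $\pi$;
>    - complete, shortest first, the known jobs with $f_\varepsilon(i)=l$.
> 3. (*final phase*) Apply $\mathsf{Leader}(\emptyset)$ with order $\pi$ to the remaining jobs.

**Theorem 4.1.** *For all $n\ge2$, $0\le B\le n$ and $\varepsilon\ge0$,*
$$\mathsf R_{n,B}(\mathsf{Sweep}_\varepsilon)\le\max(\rho_{n,B},\,C_{n,B})+4\varepsilon.$$
*The algorithm never makes more than $n^2$ preemptions. For $\varepsilon>0$, it makes at most $(1+1/\varepsilon)(n-B)$ in expectation.*

The proof rests on a cancellation. Compared with round-robin, a sweep loses when a short job waits behind a long one, and gains when a job finishes before the others have advanced. Because the caps are a uniform sample of the sizes, the expected loss is at most the expected gain at every level $t$. The remaining cost comes from the final phase. For $m(t)=1$, it equals the lower bound of Corollary 2.2.

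We now recall Corollary 2.3 of Benomar & Perchet (2024): if $B_n=wn+o(n)$, then every algorithm, with any number of preemptions, satisfies
$$\mathsf{CR}_B(\mathsf A)\ge2-w-\alpha w(1-w).\tag{3}$$

**Corollary 4.2.** *Among algorithms with bounded preemption:*

1. *the optimal $(n,B)$-competitive ratio equals $\frac Bn+H_n-H_B$ whenever $\rho_{n,B}\ge C_{n,B}$, and in particular whenever $n+1\ge8(B+1)$;*
2. *for $w\in(0,1]$ and $B_n=\lceil wn\rceil$, the optimal competitive ratio equals*
$$\max\Big\{w+\ln\tfrac1w,\ \ 2-w-\alpha w(1-w)\Big\}.$$

*Both values are attained by $\mathsf{Sweep}_0$.*

The difference of the two expressions is strictly convex in $w$. It tends to $+\infty$ at 0 and vanishes at 1 with positive slope, so it has a single zero $w^*\approx0.2135$ in $(0,1)$. For $w\ge w^*$, inequality (3) shows that unlimited preemption gives no advantage over $\mathsf{Sweep}_0$. For $w<w^*$, the ratio is governed by the unknown jobs that exceed every known size.

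### 4.2 Imperfect Predictions

$\mathsf{Sweep}$ trusts its caps, and overestimated predictions would make it run long jobs to completion too early. $\mathsf{Leader}$ has no such weakness, because Theorem 3.2 holds for any breakpoints. We therefore run $\mathsf{Leader}$ on all $n$ jobs and use the predictions only to build $Z$.

Fix a tolerance $\mu\ge1$ and $\varepsilon>0$. Call job $i$ an *outlier* if $x_i\notin[y_i/\mu,\mu y_i]$. Let $\eta$ be the number of outliers among all $n$ jobs, which the algorithm does not know. Set
$$Z=\big\{(1+\varepsilon)^r\,y_i/\mu\ :\ i\in I,\ r=0,1,\dots,\lceil2\log_{1+\varepsilon}\mu\rceil\big\}.$$

**Theorem 4.3.** *With these breakpoints, $\mathsf{Leader}(Z)$ makes at most $n(n+|Z|)$ preemptions, whatever the sizes and the errors. Its ratio is at most*
$$\min\Big\{H_n,\ \ (1+\varepsilon)\Big(2+\ln\Big(\eta+\frac{n+1}{B+1}\Big)\Big)\Big\}.$$

The robustness $H_n$ is optimal under bounded preemption, since constant predictions reduce the problem to the case $B=0$. For $\mu=1$, the set $Z$ does not depend on $\varepsilon$, so the consistency is at most $2+\ln\frac{n+1}{B+1}\le\rho_{n,B}+2$. Up to this additive constant, there is no consistency-robustness tradeoff.

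## 5 Bounded Job Sizes

The instances behind Corollary 2.2 have sizes that are at least doubly exponential in $n$. We now examine how the range of the sizes matters, assuming that they lie in a known interval $[1,P]$.

Fix an integer $s\ge2$ and $\varepsilon>0$, and let $M=\lceil(1+\log_{1+\varepsilon}P)^{1/s}\rceil$. Put $\theta_0=0$ and $\theta_r=(1+\varepsilon)^{r-1}$ for $1\le r\le M^s$, so that $\theta_{M^s}\ge P$. Arrange the intervals $(\theta_{r-1},\theta_r]$, in order, as the leaves of a complete $M$-ary tree of depth $s$. Each node is identified with the union of its leaves. The algorithm calls the following procedure on the root and uses no predictions.

> **Algorithm 3: $\mathsf{Explore}(\text{node})$**
>
> For each child $(a,b]$ of the node, from left to right:
> 1. (*pass*) Take the unfinished jobs that have received less than $b$, in a fresh uniformly random order, and run them with cap $b$.
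> 2. If $(a,b]$ is not a leaf and one of these runs completes a job, stop the pass at once and call $\mathsf{Explore}((a,b])$.

**Theorem 5.1.** *On $[1,P]^n$, this algorithm has ratio at most $(1+\varepsilon)s$ and makes at most $sn^2M$ preemptions.*

**Corollary 5.2.** *Let $0<\beta<1$. Consider the algorithms that make $O((\log P)^\beta)$ preemptions in expectation, with a constant that may depend on $n$. The infimum of $\limsup_{P\to\infty}\mathsf R^P_{n,B}$ over these algorithms tends to $\lceil1/\beta\rceil$ as $n/(B+1)\to\infty$.*

Indeed, $s=\lceil1/\beta\rceil$ satisfies $1/s\le\beta<1/(s-1)$. The upper bound is Theorem 5.1, and the lower bound is Corollary 2.3 with $s-1$ in place of $s$.

## 6 Conclusion and Future Work

Predictions on a random subset of the jobs serve two purposes. They order the predicted jobs, and they indicate when to interrupt the others. When preemptions are bounded, the second purpose dominates for small $w$ and gives the ratio $w+\ln(1/w)$. Once slightly more than a fifth of the sizes are known, a constant number of preemptions per job comes arbitrarily close to the best ratio of any preemptive algorithm.

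### 6.1 Open Questions

**Finite $n$ above the threshold.** When $\rho_{n,B}<C_{n,B}$, our bounds match only as $n\to\infty$. The exact $(n,B)$-competitive ratio remains open in this range.

**Exact consistency with robustness.** Can an algorithm with bounded preemption be both $H_n$-robust and $\max(\rho_{n,B},C_{n,B})$-consistent?

**Joint dependence on $n$ and $P$.** Corollary 5.2 lets $P$ grow first, and we have not optimized the factor $n^2$ in Theorem 5.1. What is the right tradeoff when both parameters grow together?

## A Lower bounds

### A.1 Preliminary result: the identities (2)

List the jobs in uniformly random order and let $I$ be the first $B$ of them. Call $j$ a *record* if it comes first among $[j]$. Job $j$ is a record outside $I$ exactly when $[j]\cap I=\emptyset$ and $j$ comes first among $[j]$. This has probability $a_j/j$. On the other hand, position $i$ holds a record with probability $1/i$. Counting the records outside $I$ in both ways gives the first identity.

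The sum $\sum_{j\ge1}a_j$ is the expected number of unknown jobs whose index is below that of every known job. Each of the last $n-B$ jobs in the list has this property with probability $1/(B+1)$. ∎

### A.2 Proof of Theorem 2.1

**The instance.** Fix $\Lambda>1$ and let $M=\lfloor(\frac12\log_\Lambda P)^{1/s}\rfloor$, with $P$ large enough that $M\ge2$. Then $K=K(P)=o(M)$. Draw independent $\xi_0,\dots,\xi_s$, with $\xi_l$ uniform on $\{1,\dots,M^l\}$, and set
$$\zeta_l=\Lambda^{\xi_l+\xi_{l+1}+\dots+\xi_s}.$$

Assign the ranks $1,\dots,n$ to the jobs uniformly at random. Rank 1 gets size $\zeta_0$, the ranks in $(j_{l-1},j_l]$ get size $\zeta_l$, and the ranks above $j_s$ get size 1. Since $\sum_{l=0}^sM^l\le2M^s$, all sizes lie in $[1,P]$. Since $\zeta_0=\Lambda\zeta_1$,
$$\mathsf{OPT}(x)\le(1+n^2/\Lambda)\,\zeta_0.\tag{4}$$

Fix $l\in[s]$. Let $T$ be the set of jobs of rank at most $j_l$, and let $D=2M^{l-1}$. All sizes in $T$ lie in $[\zeta_l,\Lambda^D\zeta_l]$.

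Let $\mathcal F$ be generated by the algorithm's random bits, the sets $I$ and $T$, the ranks of the jobs outside $T$, and $\xi_{l+1},\dots,\xi_s$. Given $\mathcal F$, the variable $\xi_l$ is uniform, and the job of rank 1 is uniform in $T$ and independent of $\xi_l$. The event $E=\{I\cap T=\emptyset\}$ belongs to $\mathcal F$ and has probability $a_{j_l}$.

**A comparison execution.** On $E$, run the algorithm with the same random bits and the same $I$, after changing every size in $T$ to $P$. Let $(i_1,c_1),(i_2,c_2),\dots$ be its runs on jobs of $T$, up to the first that completes a job. This list is $\mathcal F$-measurable and almost surely finite, and its last cap is at least $P$.

Let $\tau$ be the first index with $c_\tau\ge\zeta_l$. Before run $\tau$, no job of $T$ ends in either execution, so the algorithm makes the same observations in both. The true execution therefore also performs the runs $1,\dots,\tau$ of the list, and the first $\tau-1$ of them are preemptions. Hence $\mathbb E[(\tau-1)\mathbb 1_E]\le K$.

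For a fixed cap $c$, at most $D$ of the $M^l$ values of $\xi_l$ satisfy $\zeta_l\le c<\Lambda^D\zeta_l$. For any integer $r\ge1$, Markov's inequality and a union bound over $c_1,\dots,c_r$ give
$$\Pr\big(E,\ c_\tau<\Lambda^D\zeta_l\big)\le\Pr(E,\ \tau>r)+\frac{rD}{M^l}\le\frac Kr+\frac{2r}M=:\delta.$$
With $r=\lceil\sqrt{(K+1)M}\rceil$, we have $\delta\to0$ as $P\to\infty$.

**The cost.** The event $E'=E\cap\{c_\tau\ge\Lambda^D\zeta_l\}$ and the job $i_\tau$ are determined by $\mathcal F$ and $\xi_l$. So, with probability at least $(a_{j_l}-\delta)/j_l$, the event $E'$ holds and $i_\tau$ has rank 1.

In that case, run $\tau$ completes the largest job while the rest of $T$ is unfinished. The $j_l-j_{l-1}$ jobs of size $\zeta_l$ then have completion time at least $\zeta_0$. The largest job always does. Summing over $l$ and using (4),
$$\mathsf R^P_{n,B}(\mathsf A)\ge\mathbb E\Big[\frac{\mathsf A(x)}{\mathsf{OPT}(x)}\Big]\ge\frac1{1+n^2/\Lambda}\Big(1+\sum_{l=1}^s\frac{j_l-j_{l-1}}{j_l}(a_{j_l}-\delta)\Big).$$
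Let $P\to\infty$, and then $\Lambda\to\infty$. ∎

## B Arbitrary breakpoints

At the start of each round of $\mathsf{Leader}$, the unfinished jobs are those of size greater than $h$, and each has received exactly $h$.

### B.1 Proof of Lemma 3.1

All jobs of $[m]$ cross $t$ in the same round, and the leader of that round belongs to $[m]$. No round passes over a breakpoint, so this round starts at a level $h\ge z$. The jobs $j>N$ are thus already finished.

Let $m<j\le N$, and suppose that some pair $(i,j)$ is charged at $t$. Then $j$, and hence all of $[j]$, is unfinished at the start of the round. The first job of $[j]$ in $\pi$ is therefore the leader, which lies in $[m]$. Moreover, $j$ ends in its own run of this round, so $i$ precedes $j$ in $\pi$.

The first job of $[j]$ lies in $[m]$ with probability $m/j$. Given this, the expected number of jobs of $[m]$ that precede $j$ is $1+\frac{m-1}2$. Job $j$ thus contributes at most $\binom{m+1}2/j$, and summing over $j$ gives the first claim. The second follows because there are $m(m-1)$ ordered pairs inside $[m]$. ∎

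### B.2 Proof of Theorem 3.2

Since $\sum_{i=1}^mi=\binom{m+1}2$, the Cauchy–Schwarz inequality gives $m^2\le\binom{m+1}2H_m$. Lemma 3.1 then yields $\mathbb E[m+W(t)]\le\binom{m+1}2H_n$, and (1) gives the ratio.

Let $Z=\emptyset$. Job $j$ leads at most one round, and only if it is the first of $[j]$ in $\pi$, which has probability $1/j$. That round preempts at most $j-1$ jobs. The expected total is at most $\sum_{j=1}^n(j-1)/j=n-H_n$. ∎

## C Predictions of the job sizes

### C.1 Preliminary results

For integers $k\ge0$, define
$$L(k)=k\cdot\#\{i\ge1:f(i)<k\}+\sum_{i=1}^kf(i)-k.$$

**Lemma C.1.** *For all $k\ge0$, we have $L(k)\le\sqrt2\,k(k-1)+\min\{0.12\,k(k-1),\ 0.71\,k\}$.*

*Proof.* The first eight values of $f$ are $1,2,3,4,5,7,8,9$. Hence $L(k)=\frac32k(k-1)$ for $k\le5$, while $L(6)=46<30\sqrt2+3.6$ and $L(7)=58<42\sqrt2$. The claim follows for $k\le7$.

Let $k\ge8$. We have $\sum_{i\le8}f(i)=39<28\sqrt2$, and $f(i)\le\sqrt2(i-1)$ for $i\ge4$. Thus $\sum_{i\le k}f(i)\le k(k-1)/\sqrt2$. Also, $f(i)<k$ implies $i<1+k/\sqrt2$. Therefore $L(k)\le\sqrt2\,k(k-1)+k/\sqrt2$. This suffices, since $1/\sqrt2<0.71<0.12(k-1)$. ∎

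For $m\ge1$, define
$$e_m=\frac{(m-1)(m-2)}{4m},\qquad\lambda_m(v)=\min\{0.12(m-1)v,\ 0.71\},$$
$$F_m(u)=\frac{m+1}2\sum_{j>m}\frac{u^{j-1}}j+e_mu^{m-1}.$$
We will use the value
$$\sum_{j\ge2}\frac{0.8^{\,j-1}}j=\tfrac54\ln5-1=1.01179\ldots\tag{5}$$

**Lemma C.2.** *For all $m\ge2$ and $u\in[0,0.8]$,*
$$\lambda_m(1-u)+\alpha(1-u)+F_m(u)\le1.$$

*Proof.* Note that $\alpha<0.172$.

Suppose first that $m\le7$. The left side is at most the convex function $(0.12(m-1)+0.172)(1-u)+F_m(u)$, so it suffices to check the endpoints. At $u=0$, this function is at most $0.892$. At $u=0.8$, equation (5) gives the following upper bounds.

| $m$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $F_m(0.8)$ | 0.918 | 0.904 | 0.869 | 0.812 | 0.742 | 0.667 |
| whole function | 0.977 | 0.987 | 0.976 | 0.943 | 0.897 | 0.846 |

Now let $m\ge8$ and put $y=5(m-1)(1-u)$, so that $y\ge m-1\ge7$. Since $\ln u/(1-u)$ is increasing, $u^{m-1}\le0.8^y$. Hence
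$$F_m(u)\le u^{m-1}\Big(\frac u{2(1-u)}+\frac{m-2}4\Big)\le0.8^y\,\frac{y+7}4=:\varphi(y).$$
The function $\varphi$ is decreasing and convex on $[7,\infty)$, with $\varphi(7)<0.735$ and $\varphi(25)<0.031$.

We also have $\lambda_m(1-u)\le0.024y$ and $\alpha(1-u)\le0.172y/35\le0.005y$. For $y\in[7,25]$, the left side is therefore at most the convex function $0.029y+\varphi(y)$, which is below 1 at both endpoints. For $y\ge25$, it is at most $0.71+0.172+0.031<1$. ∎

### C.2 Proof of Theorem 4.1

For $B=n$ the algorithm coincides with $\mathsf{OPT}$, so assume $B<n$. Put $q=1-B/n$ and $v=B/(n-1)$. Then $a_1=q$ and $a_2=q(1-v)$.

We may assume that the sizes are distinct. Indeed, fix $I$ and $\pi$, break ties by a small perturbation, and let the perturbation vanish. The runs that keep a positive length are exactly the runs on the original instance, in the same order. The original completion times and number of preemptions are thus at most the limits of the perturbed ones.

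Fix $t$, not equal to a job size, with $m=m(t)\ge1$. We first take $\varepsilon=0$ and split $W(t)=W_{KK}+W_{KU}+W_{UU}$, according to whether two, one or none of the jobs in the pair are known.

**Both sizes are known.** The known jobs run without interruption, in increasing order of size. Each unordered pair of known jobs in $[m]$ is charged once, and no other known pair is charged. Thus
$$\mathbb E[W_{KK}]=\binom m2\frac{B(B-1)}{n(n-1)}=\binom m2(1-a_2-2qv).\tag{6}$$

**Exactly one size is known.** Pick a uniformly random unknown job $j$ and let $S=I\cup\{j\}$. Then $S$ is a uniform set of $B+1$ jobs. The position $p$ of $j$ in $S$, by decreasing size, is uniform on $[B+1]$ and independent of $S$. Note that $x_j>z_l$ if and only if $p\le l$.

Let $k=|S\cap[m]|$. The number of known jobs larger than $t$ is $k-1$ if $p\le k$, and $k$ otherwise. We fix $S$ and count the charged pairs formed by $j$ and a known job, summed over all $p$. There are none if $k=0$, so let $k\ge1$.

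- *Job $j$ crosses $t$.* This requires $p\le k$. It happens in sweep $k-1$, or in the final phase if $k=1$. The known jobs unfinished at that time are those with $f(i)<k$. This gives at most $k\cdot\#\{i:f(i)<k\}$ pairs.
- *The $i$-th known job crosses $t$.* Job $j$ is unfinished at that time if and only if $p\le f(i)$. For $i<k$, this allows at most $f(i)$ values of $p$. For $i=k$ we also need $p>k$, which leaves at most $f(k)-k$ values. For $i>k$ there is no crossing.

The total is at most $L(k)$, so $\mathbb E[W_{KU}]\le\frac{n-B}{B+1}\mathbb E[L(k)]$. Since $S$ is uniform,
$$\frac{n-B}{B+1}\,\mathbb E[k]=qm,\qquad\frac{n-B}{B+1}\,\mathbb E[k(k-1)]=qv\,m(m-1).\tag{7}$$
Lemma C.1 now gives
$$\mathbb E[W_{KU}]\le2\sqrt2\,qv\binom m2+qm\,\lambda_m(v).\tag{8}$$

**Both sizes are unknown.** Let $U$ be the number of unknown jobs in $[m]$. Let $G$ be the number of consecutive unknown jobs at the start of the list $m,m-1,\dots,1$. Define $G'$ in the same way for the list $m+1,\dots,n$. We first condition on $I$.

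Suppose $U<m$. The unknown jobs of $[m]$ cross $t$ in the sweep with cap $x_{m-G}$. This sweep involves these $U$ jobs and the jobs $m+1,\dots,m+G'$, and it completes the jobs $m-G+1,\dots,m+G'$. A pair $(i,j)$ of participants with $i\le m$ is charged with probability $1/2$ if the sweep completes $j$, and with probability 1 otherwise. Hence
$$\mathbb E[W_{UU}\mid I]=U(U-1)-\tfrac12G(U-1)+\tfrac12UG'.$$

Suppose $U=m$, so that $G=m$. The jobs of $[m]$ cross $t$ in the final phase, which involves the jobs $1,\dots,m+G'$. By the proof of Lemma 3.1, the pairs with $j>m$ contribute at most $\binom{m+1}2(H_{m+G'}-H_m)$.

The leader of the crossing round is the first job of $[m]$ in $\pi$. Each unordered pair in $[m]$ is charged once, and is charged a second time exactly when its earlier job in $\pi$ is larger than the leader. These pairs contribute $\binom m2+\frac12\binom{m-1}2$ in expectation. Since $\binom m2=U(U-1)-\frac12G(U-1)$ here,
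$$\mathbb E[W_{UU}\mid I]\le U(U-1)-\tfrac12G(U-1)+\tfrac12\tbinom{m-1}2+\tbinom{m+1}2(H_{m+G'}-H_m).$$

We now average over $I$. Expanding $G'$, $G$ and $U$ as sums of indicators,
$$\mathbb E[UG'\mathbb 1_{U<m}]=m\sum_{g=1}^{n-m}(a_{g+1}-a_{g+m})\le m\sum_{g\ge1}(a_{g+1}-a_{g+m})=m\sum_{j=2}^ma_j,$$
$$\mathbb E[G(U-1)]=\sum_{g=1}^m\big((g-1)a_g+(m-g)a_{g+1}\big)=m\sum_{j=2}^ma_j.$$
These two terms therefore have a non-positive net contribution, which is the cancellation announced in Section 4.1. Moreover, $\mathbb E[(H_{m+G'}-H_m)\mathbb 1_{U=m}]=\sum_{j>m}a_j/j$. We obtain
$$\mathbb E[W_{UU}]\le2a_2\binom m2+\frac12\binom{m-1}2a_m+\binom{m+1}2\sum_{j>m}\frac{a_j}j.\tag{9}$$

**Combining the three cases.** Let $b_j=a_j/q$ and $\gamma=1-\alpha v$, and set
$$\Delta=\lambda_m(v)+e_mb_m+\frac{m+1}2\sum_{j>m}\frac{b_j}j.$$
The coefficients of $\binom m2$ in (6), (8) and (9) sum to $1+q\gamma$. Thus
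$$\frac{\mathbb E[m+W(t)]}{\binom{m+1}2}\le1+\frac{2q}{m+1}\Big(\frac{m-1}2\gamma+\Delta\Big).$$

We have $C_{n,B}=1+q\gamma$, $\rho_{n,B}=1+q\sum_{j\ge2}b_j/j$ and $\gamma\le1$. The right side is therefore at most $C_{n,B}$ if
$$\Delta\le\gamma,\tag{10}$$
and at most $\rho_{n,B}$ if
$$\frac{m-1}2+\lambda_m(v)\le\frac{m+1}2\sum_{j=2}^m\frac{b_j}j-e_mb_m.\tag{11}$$
We show that one of these two conditions always holds. For $m=1$, both sides of (11) are zero.

Let $m\ge2$. For $j\le n$, we have $b_j=\prod_{i=1}^{j-1}(1-\frac B{n-i})_+$. The factors are non-increasing and the first is $1-v$, so their geometric means are non-increasing too. With $u=b_m^{1/(m-1)}$, it follows that
$$v\le1-u,\qquad b_j\ge u^{j-1}\ \ (2\le j\le m),\qquad b_j\le u^{j-1}\ \ (j\ge m).$$

If $u\le0.8$, Lemma C.2 gives
$$\Delta\le\lambda_m(1-u)+F_m(u)\le1-\alpha(1-u)\le\gamma,$$
which is (10).

If $u>0.8$, then $v<0.2$, and the right side of (11) is at least
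$$\psi(u)=\frac{m+1}2\sum_{j=2}^m\frac{u^{j-1}}j-e_mu^{m-1}.$$
On $[0,1]$ we have $\psi'(u)\ge(m-1)u^{m-2}(\frac{m+1}4-e_m)\ge0$. By (5) and Lemma C.2,
$$\psi(u)\ge\psi(0.8)\ge\frac{m+1}2-F_m(0.8)\ge\frac{m-1}2+\lambda_m(0.2),$$
which implies (11). Integrating over $t$ with (1) proves the ratio for $\varepsilon=0$.

**The case $\varepsilon>0$.** For every integer $r\ge1$, the smallest element of $Q$ that is at least $r$ is at most $(1+\varepsilon)r$. Equation (6) is unchanged.

The count leading to (8) holds with $f_\varepsilon$ in place of $f$. Indeed, for $k\ge2$, job $j$ now crosses $t$ in the sweep whose index is the largest element of $Q$ below $k$. The known jobs unfinished at that time are those with $f_\varepsilon(i)<k$.

We have $f\le f_\varepsilon\le(1+\varepsilon)f$ and $f_\varepsilon(1)=1$, and $f(i)\le2(i-1)$ for $i\ge2$. So $L(k)$ grows by at most $\varepsilon k(k-1)$. By (7), the bound (8) grows by at most $\varepsilon m(m-1)$.

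For two unknown jobs, the case $U=m$ is unchanged, because $1\in Q$. If $U<m$, the crossing sweep may have a larger cap, which can only remove charged pairs. It may also start from a lower level, and so involve additional jobs $j>m$.

In the notation $(S,p,k)$, an additional job has $k\ge1$ and $k+1<p\le(1+\varepsilon)(k+1)$. This allows at most $2\varepsilon k$ values of $p$. By (7), the expected number of additional jobs is at most $2\varepsilon m$. Each is completed in the sweep, so, on average over $\pi$, it belongs to $U/2\le(m-1)/2$ charged pairs of unknown jobs. The bound (9) thus grows by at most $\varepsilon m(m-1)$.

The total increase is at most $2\varepsilon m(m-1)\le4\varepsilon\binom{m+1}2$, as claimed.

**Number of preemptions.** There are at most $B$ sweeps and $n-B$ rounds, hence at most $n^2$ preemptions.

Known jobs are never preempted. Sweep $l$ preempts the unknown jobs with $p\le l$, and their expected number is $(n-B)l/(B+1)$. By Theorem 3.2 and (2), the final phase adds at most $(n-B)/(B+1)$ in expectation. Since $l_{r+1}\ge(1+\varepsilon)l_r$, the elements of $Q\cap[B]$ sum to at most $(1+1/\varepsilon)B$. The expected total is therefore at most $(1+1/\varepsilon)(n-B)$. ∎

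### C.3 Proof of Corollary 4.2

The first item follows from Corollary 2.2 and Theorem 4.1. If $n+1\ge8(B+1)$, then $\rho_{n,B}\ge\ln\frac{n+1}{B+1}>2\ge C_{n,B}$.

For the second, let $w_n=B_n/n\ge w$. Then
$$\rho_{n,B_n}\le w_n+\ln\tfrac1{w_n},\qquad C_{n,B_n}\le2-w_n-\alpha w_n(1-w_n).$$
Both bounds are decreasing in $w_n\in(0,1]$, so Theorem 4.1 gives the upper bound for every $n$. Conversely, $\rho_{n,B_n}\to w+\ln(1/w)$, so Corollary 2.2 and (3) give the lower bound. ∎

### C.4 Proof of Theorem 4.3

Each round ends at a new breakpoint or completes its leader. There are thus at most $n+|Z|$ rounds, each with at most $n$ runs. The bound $H_n$ is Theorem 3.2, applied conditionally on $I$.

Fix $t$ with $m=m(t)\ge1$, and let $m'=m(t/(1+\varepsilon))\ge m$. Suppose that $j>m'$ belongs to $I$ and is not an outlier. Then $Z$ has a point in $[x_j,(1+\varepsilon)x_j]\subset[x_j,t]$, and so $N<j$ in Lemma 3.1.

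Scan the non-outliers of index greater than $m'$ in increasing order of index. Let $G$ be the number met before the first one in $I$, or their total number if none is in $I$. Then $N\le m'+\eta+G$. Also $\Pr(G\ge g)\le a_g$, so $\mathbb E[G]\le\frac{n-B}{B+1}$ by (2). Moreover,
$$H_N-H_m\le\frac{m'-m}{m+1}+\ln(1+\eta+G),\qquad m^2+\frac{m(m'-m)}2\le2\binom{m'+1}2.$$

Lemma 3.1 and Jensen's inequality now give
$$\mathbb E[m+W(t)]\le\binom{m'+1}2\Big(2+\ln\Big(\eta+\frac{n+1}{B+1}\Big)\Big).$$
By (1), the integral of $\binom{m'+1}2$ over $t$ is $(1+\varepsilon)\mathsf{OPT}(x)$. ∎

## D Bounded job sizes

### D.1 Proof of Theorem 5.1

By induction on the height of a node, once a child $(a,b]$ has been treated, every unfinished job has received at least $b$. It follows that, when the pass for $(a,b]$ starts, every unfinished job has received at least $a$. It also follows that all jobs are eventually completed.

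Apart from the root, $\mathsf{Explore}$ is called only on internal nodes that contain a job size. There are thus at most $1+(s-1)n\le sn$ calls. Each makes $M$ passes of at most $n$ runs, which gives the bound on preemptions.

Fix $t\notin\{\theta_r\}$ with $m=m(t)\ge1$, and let $m'=m(t/(1+\varepsilon))$. A job can cross $t$ only during the pass of one of the $s$ non-root nodes that contain $t$. At most $m(m'-1)$ pairs $(i,j)$ with $j\le m'$ are charged at $t$. We now count those with $j>m'$.

In the pass of the leaf $(a,b]$ containing $t$, every unfinished job has size greater than $t/(1+\varepsilon)$. For the first leaf this holds because all sizes are at least 1, and for the other leaves because $a\ge t/(1+\varepsilon)$. This pass therefore charges no pair with $j>m'$.

Consider one of the other $s-1$ passes, and condition on the history before it. Let $d$ be the number of unfinished jobs of size at most $t$. All of them appear in the random order, and the pass stops no later than the run of the first of them. A given job of $[m]$ is thus run with probability at most $1/(d+1)$. In expectation, the pass charges at most $md/(d+1)\le m$ pairs with $j>m'$.

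Altogether,
$$\mathbb E[m+W(t)]\le m'^2+(s-1)m'\le s\binom{m'+1}2,$$
where the last inequality is equivalent to $(s-2)(m'-1)\ge0$. Integrating over $t$ with (1) gives the ratio $(1+\varepsilon)s$. ∎
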